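\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof.}]}{\hfill$\blacksquare$\end{trivlist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\B}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}

\title{\LARGE\bf Minimum Cost Input/Output Design for Nonlinear Structural Systems with Independent Self-Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the cheapest placement of sensors and actuators in nonlinear networks whose interaction terms have a prescribed form and generic coefficients. We assume that each state variable has its own independent linear growth or decay rate. Observability and strong accessibility are understood locally, as rank conditions at generic states. For polynomial networks of this kind, including mass-action networks with an outflow for each species, we prove that a set of sensors ensures observability if and only if every state variable has a path to a sensor and no continuous scaling symmetry fixes the measured variables. This follows from a Kalman-type theorem in which only the self-rates are generic, and which also covers rational nonlinearities and all linear systems. As a consequence, a minimum cost sensor placement can be computed in polynomial time. Input/output duality fails for these networks: minimum cost actuator placement in polynomial networks with $n$ states has a randomized $(1+\ln n)$-approximation, and is NP-hard to approximate within $c_0\ln n$ for some constant $c_0>0$. Sensor placement is just as hard to approximate if the self-rates are required to be equal. Two small examples illustrate the results.
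\end{abstract}

\section{Introduction}

Sensors and actuators are expensive, and their price depends on where they are installed. For linear systems, Pequito, Kar and Aguiar~\cite{PKA} showed that the cheapest placement ensuring structural controllability or observability can be found in polynomial time. Their method rests on Lin's characterization of these properties by a path condition and a matching condition~\cite{Lin,Framework}. The structural viewpoint is essential, since the problem for a given numerical system is NP-hard~\cite{Olshevsky}.

Many of the plants that motivate this theory, such as chemical processes, are nonlinear. The form of their nonlinear terms is usually dictated by physical laws, whereas the coefficients vary from plant to plant. The sparsity pattern of the Jacobian does not record this form, and a placement computed from the pattern may fail for every value of the coefficients (see Section~\ref{sec:example}). A design theory for such plants therefore needs a replacement for Lin's theorem.

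Consider the \emph{polynomial network}
\begin{equation}\label{poly}
\dot x_i=d_ix_i+\sum_{\alpha\in\mathcal A_i}\kappa_{i\alpha}x^\alpha,\qquad i=1,\dots,n,
\end{equation}
where $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ and the finite sets $\mathcal A_i$ of exponents are given. The coefficients $\kappa_{i\alpha}$ and the \emph{self-rates} $d_i$ are independent parameters. A self-rate may represent degradation, outflow, recovery or intrinsic growth. In the coordinates $q_i=\log x_i$ on the positive orthant, \eqref{poly} is the case $A=0$ of
\begin{equation}\label{sys}
\dot q=f(q)=d+Aq+F(q),\qquad F(q)=\sum_{\beta\in\B}v_\beta e^{\beta q}.
\end{equation}
Here, the $v_\beta$ are column vectors and the $\beta$ are nonzero real row vectors. The monomial $x^\alpha$ in equation $i$ produces $\beta=\alpha-e_i^T$, where $e_i$ is the $i$th canonical vector. Infinite sums are allowed, so that rational nonlinearities are included. The case $F=0$ contains every linear system, for which $d$ plays no role. A \emph{structural system} is a family~\eqref{sys} in which $d$, the nonzero entries of $A$ and the coefficients of $F$ are parameters; Section~\ref{sec:prelim} gives the precise definition. We seek placements that make it structurally observable or structurally accessible.\footnote{That is, the observability rank condition~\cite{HK}, respectively the strong accessibility rank condition~\cite{SJ}, holds at almost every state for almost all parameter values. Both properties are local. As in the linear theory, we do not ask for the parameters to be identified.}

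\subsection*{\underline{Problem Statement}}

Let a structural system be given, together with a cost $c_i\in[0,\infty]$ for measuring, or actuating, the state variable $i$. The cost of $S\subset\{1,\dots,n\}$ is $c(S)=\sum_{i\in S}c_i$.

\begin{itemize}
\item[$\mathcal P_1$] Among the sets $S$ of smallest cardinality for which the outputs $q_s$, $s\in S$, ensure structural observability, find one that minimizes $c(S)$.
\item[$\mathcal P_2$] Among all sets $S$ for which the outputs $q_s$, $s\in S$, ensure structural observability, find one that minimizes $c(S)$.
\item[$\mathcal P_3$] Among all sets $S$ for which $\dot q=f(q)+\sum_{s\in S}u_se_s$ is structurally accessible, find one that minimizes $c(S)$.
\end{itemize}

For~\eqref{poly}, measuring $q_s$ is equivalent to measuring $x_s$. Likewise, an input added to $\dot q_s$ is equivalent to an input added to $\dot x_s$, after multiplication by $x_s$.

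\begin{remark}
When $F=0$, problems $\mathcal P_1$ and $\mathcal P_2$ are the output versions, with dedicated sensors, of the two problems in~\cite{PKA}, and $\mathcal P_3$ reduces to $\mathcal P_2$ by transposition. We state $\mathcal P_3$ separately because this duality does not survive for nonlinear systems.\fin
\end{remark}

Liu, Slotine and Barab\'asi~\cite{LSB} proposed to place sensors in a nonlinear network so that every state variable has a path to one of them. This rule is necessary, and they found it to be sufficient for most of the reaction networks that they tested. The survey~\cite{LB} lists a rigorous proof of sufficiency, and a systematic description of the exceptions, as open questions; see also~\cite{Letellier,Haber}. Angulo, Aparicio and Moog~\cite{AAM} obtained graph conditions when only the graph is fixed and the nonlinear functions are themselves generic, which does not cover prescribed monomials. For prescribed monomials, Pickard et al.~\cite{Pickard} recently gave necessary conditions for the structural controllability of homogeneous systems of odd degree. They proved these conditions sufficient under a further restriction on the hypergraph, and proposed a selection method that certifies feasibility.

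A given set of sensors can be tested by a randomized algorithm~\cite{Sedoglavic}, and symmetries have been used to search for minimal sets~\cite{Anguelova}. Scaling symmetries are easy to compute~\cite{HL}. Their absence has been proposed as a test of identifiability and observability~\cite{CdB}, but other symmetries defeat this test in general~\cite{VM}. Another easily computed obstruction is an exact linear lumping, i.e., a constant subspace that contains the outputs and is invariant under all Jacobians~\cite{LR,CLUE}. Our first theorem shows that for~\eqref{sys} with generic $d$, this obstruction is the only one. The closest result of this type that we know is due to Albertini and Sontag~\cite{AS}, and concerns recurrent neural networks driven by freely chosen inputs. Here, no input is available. Finally, matroid methods are well established for linear structural systems~\cite{Murota,Clark}, and we use them once the feasible sets have been characterized.

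Our contributions are the following.
\begin{enumerate}
\item For arbitrary numerical $A$ and $F$ in~\eqref{sys} and almost all $d$, we identify the observability codistribution, at generic states, with an explicit constant subspace (Theorem~\ref{kalman}).
\item We characterize structural observability by a path condition and a rank condition (Theorem~\ref{lin}). For mass-action networks in which each species has an outflow with its own rate constant, this answers both questions in~\cite{LB} (Corollary~\ref{mass}).
\item We solve $\mathcal P_1$ and $\mathcal P_2$ in $\mathcal O(n^4)$ arithmetic operations, given the state digraph and a rational basis for the span of the exponents (Theorem~\ref{alg}). If the self-rates are equal instead of independent, both problems are NP-hard to approximate within a logarithmic factor (Theorem~\ref{equal}).
\item For polynomial networks, we give a randomized $(1+\ln n)$-approximation to $\mathcal P_3$, and prove NP-hardness of approximation within a factor of the same order (Theorems~\ref{greedy} and~\ref{hard}).
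\end{enumerate}

Section~\ref{sec:prelim} fixes the terminology and states the published results that we use. Section~\ref{sec:main} contains the theorems and their proofs. Examples are given in Section~\ref{sec:example}, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries and Terminology}\label{sec:prelim}

A \emph{tube} is a set $\{q\in\C^n:\operatorname{Re}q\in O\}$, where $O\subset\R^n$ is open and nonempty. We call $F$ \emph{admissible} if it is holomorphic on a connected open set $\Omega\subset\C^n$ and, on some tube contained in $\Omega$, is the sum of an absolutely convergent series as in~\eqref{sys}, with $\B\subset\R^{1\times n}\setminus\{0\}$ countable. A constant term can always be absorbed into $d$. Write $|\beta|$ for the $1$-norm. For each $q_0$ in the tube there is $\rho>0$ such that
\begin{equation}\label{conv}
\sum_{\beta\in\B}|v_\beta e^{\beta q_0}|\,e^{\rho|\beta|}<\infty,
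\end{equation}
because $e^{\rho|\beta|}\le\sum_{s\in\{-1,1\}^n}e^{\rho\beta s}$. In particular, the series may be differentiated term by term.

Finite sums are admissible. So are rational functions of $x_i=e^{q_i}$: take a tube on which one monomial of a common denominator exceeds the sum of the moduli of the others, and expand in a geometric series.

A \emph{structural system} consists of a pattern $\bar A\in\{0,1\}^{n\times n}$ and a family $F=\sum_l\kappa_lF_l$, where the finitely many $F_l$ have real coefficients and are admissible with a common domain and tube. Each $v_\beta$ is then a linear function of $\kappa$, and we keep in $\B$ only those $\beta$ with $v_\beta\not\equiv0$. We require:
\begin{itemize}
\item[(I)] for each $\beta\in\B$, the entries of $v_\beta$ that are not identically zero are linearly independent functions of $\kappa$.
\end{itemize}
The parameters are $d$, $\kappa$ and the entries of $A$ permitted by $\bar A$, and they vary independently. A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space.

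Condition (I) holds whenever each coefficient occurs in only one equation. This covers~\eqref{poly}, also with fixed rational functions in place of the monomials. It holds for mass-action networks as well, although their equations share coefficients. Indeed, let
\begin{equation}\label{crn}
\dot x_i=d_ix_i+\sum_r\kappa_r\nu_{ri}x^{\alpha_r},
\end{equation}
where reaction $r$ has reactant vector $\alpha_r$ and changes species $i$ by $\nu_{ri}$, and $-d_i$ is the outflow constant of species $i$. Entry $i$ of $v_\beta$ involves only the reactions with $\alpha_r=\beta+e_i^T$. Hence, different entries of $v_\beta$ involve disjoint sets of rate constants.

The \emph{state digraph} $\mathcal D$ has vertices $1,\dots,n$. It has an edge $j\to i$ if $\bar A_{ij}=1$, in which case we speak of an \emph{$A$-edge}, or if some $\beta\in\B$ has $\beta_j\neq0$ and $(v_\beta)_i\not\equiv0$. Paths may have length zero. A strongly connected component (SCC) that no edge leaves is a \emph{sink SCC}. The \emph{exponent matrix} $E$ is any matrix whose rows form a basis of the span of $\B$. Its kernel consists of the directions $w$ along which all the $F_l$ are constant, so $E$ can be found by linear algebra for rational as well as polynomial networks. When $A=0$, the equation $Ew=0$ says that the scalings $x_i\mapsto\lambda^{w_i}x_i$, $\lambda>0$, map solutions to solutions for all parameter values.

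Let $L_f$ be the Lie derivative along $f$, and $J=\partial f/\partial q$. For an output $y=Cq$, the Jacobians $O_l$ of the derivatives $L_f^ly$ satisfy
\begin{equation}\label{rec}
O_0=C,\qquad O_{l+1}=L_fO_l+O_lJ .
\end{equation}
The span of all their rows is the \emph{observability codistribution} $\mathcal N(d,q)$. We call the system \emph{observable} if $\dim\mathcal N(d,q)=n$ at some $q$, and hence at almost every $q$. We write $C_S$ for the matrix with rows $e_s^T$, $s\in S$.

For inputs at $S$, consider the Lie algebra generated by $f$ and the constant fields $e_s$, $s\in S$, and its ideal generated by the $e_s$. We call the system \emph{accessible} if this ideal has rank $n$ at some point. A structural system is \emph{structurally} observable, or accessible, if it has the property for generic parameters. At a fixed state, the relevant minors are polynomials in the parameters. Therefore, one choice of parameters with the property suffices, even a complex one.

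We also use the classical test for a linear time-varying system $\xi'=N(\tau)\xi$, $y=R_0\xi$, with $N$ analytic on $\R$. If $R_{l+1}=R_l'+R_lN$, then $y^{(l)}=R_l\xi$. Hence, no nonzero solution has zero output if and only if the matrices $R_l(0)$, stacked together, have full column rank.

Lastly, we need three results from combinatorial optimization.

\begin{fact}[{\cite{Lawler}, \cite[Ch.~41]{Schrijver}}]\label{fmatroid}
Given two matroids on a weighted ground set, the augmenting path algorithm finds, for each attainable $k$, a common independent set of maximum weight among those of size $k$. Each augmentation requires the construction of the exchange graph and one shortest path computation in it, with no negative cycles.\fin
\end{fact}

\begin{fact}[\cite{Wolsey}]\label{fgreedy}
Let $\varrho$ be a nondecreasing, submodular, integer-valued set function with $\varrho(\emptyset)=0$ and maximum value $n$. Repeatedly adding an element of least cost per unit increase of $\varrho$ gives a set with $\varrho(S)=n$ whose cost is within a factor $1+\ln n$ of the minimum.\fin
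\end{fact}

\begin{fact}[\cite{RS}]\label{fhit}
Let $T_1,\dots,T_M$ be distinct nonempty subsets of $\{1,\dots,N\}$. A \emph{hitting set} is a set that meets every $T_k$. For some constant $c_1>0$, it is NP-hard to approximate the minimum size $h^*$ of a hitting set within $c_1\ln(N+M)$.\fin
\end{fact}

\section{Main Results}\label{sec:main}

The output results rest on the following idea. We take $d$ large and imaginary, so that the state moves almost along a straight line on which the exponentials oscillate. After a rescaling, the variational equation becomes a chain of integrators with almost periodic gains. Lemma~\ref{chain} shows that the frequencies can be chosen to make this chain observable, which yields Theorem~\ref{kalman}. Lemma~\ref{mixed} is used to pass from there to the structural characterization, on which Algorithm~\ref{algout} is based. For the input problem, Lemma~\ref{invol} provides the submodularity used by Algorithm~\ref{algin}.

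\subsection{Intermediate Results}

Let $\Gamma\subset\R^{1\times n}$ be a countable additive group, and let $\omega\in\R^n$ satisfy $\gamma\omega\neq0$ for all nonzero $\gamma\in\Gamma$. Denote by $\mathcal R(\Gamma)$ the set of functions
\[
g(\tau)=\sum_{\gamma\in\Gamma}g_\gamma e^{\ii\gamma\omega\tau},\qquad\text{where }\sum_\gamma|g_\gamma|e^{\rho|\gamma|}<\infty\text{ for some }\rho>0 .
\]
This is a ring of bounded analytic functions on $\R$, and it is closed under differentiation. The coefficient $g_\gamma$ is the mean value of $g(\tau)e^{-\ii\gamma\omega\tau}$, so it is determined by $g$. Coefficients are also unique in $\mathcal R(\Gamma)[\tau]$. Indeed, if $\sum_{j\le m}\tau^jg_j(\tau)=0$, then $g_m(\tau)\to0$ as $|\tau|\to\infty$, and so all the coefficients of $g_m$ vanish.

\begin{lemma}\label{chain}
Let $\B_1,\dots,\B_r\subset\R^{1\times n}$ be countable. Let $\Gamma_k$ and $\Lambda_k$ be the group and the real subspace generated by $\B_1\cup\dots\cup\B_k$, with $\Gamma_0=\Lambda_0=\{0\}$. For $k=1,\dots,r$, let
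\[
M_k(\tau)=A_k+\sum_{\beta\in\B_k}a_\beta b_\beta e^{\ii\beta\omega\tau}\in\C^{n_{k-1}\times n_k},
\]
where the $a_\beta$ are nonzero columns, the $b_\beta$ are rows, and $\sum_\beta|a_\beta|(1+|b_\beta|)e^{\rho|\beta|}<\infty$ for some $\rho>0$. Assume that, for each $k$,
\begin{itemize}
\item[(H1)] $\B_k\cap\Lambda_{k-1}=\emptyset$;
\item[(H2)] $b_\beta=b_{\beta'}$ whenever $\beta,\beta'\in\B_k$ and $\beta-\beta'\in\Gamma_{k-1}$;
\item[(H3)] if $A_k\eta=0$ and $b_\beta\eta=0$ for all $\beta\in\B_k$, then $\eta=0$.
\end{itemize}
Then there is $\omega\in\R^n$ such that
\begin{equation}\label{chaineq}
\xi_{k-1}'=M_k(\tau)\xi_k\quad(k=1,\dots,r),\qquad\xi_r'=0
\end{equation}
has no nonzero solution with $\xi_0\equiv0$.\fin
\end{lemma}

\begin{pf}
We show by induction on $k$ that some $\omega$ has the following two properties:
\begin{itemize}
\item[(a$_k$)] $\gamma\omega\neq0$ for all nonzero $\gamma\in\Gamma_r\cap\Lambda_k$;
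\item[(b$_k$)] if $(\xi_0,\dots,\xi_k)$ solves the first $k$ equations, $\xi_0\equiv0$, and $\xi_k$ is a polynomial in $\tau$, then $\xi_0,\dots,\xi_k$ all vanish.
\end{itemize}
Both are trivial for $k=0$, and (b$_r$) proves the lemma. They depend only on the values $\gamma\omega$ with $\gamma\in\Lambda_k$.

Let $\omega^0$ satisfy (a$_{k-1}$) and (b$_{k-1}$). Let $W$ be the affine space of those $\omega$ with $\gamma\omega=\gamma\omega^0$ for all $\gamma\in\Lambda_{k-1}$. The ring $\mathcal R=\mathcal R(\Gamma_{k-1})$ and the matrices $M_1,\dots,M_{k-1}$ are the same for all $\omega\in W$. Put $z=(\xi_0,\dots,\xi_{k-1})$, and write the first $k-1$ equations, together with $\xi_{k-1}'=u$, as
\begin{equation}\label{lower}
z'=Nz+Bu,\qquad y=R_0z=\xi_0 .
\end{equation}
Call an input $u$, analytic on $\R$, \emph{silent} if~\eqref{lower} has a solution with $y\equiv0$. A solution on an open interval suffices, since it extends analytically to $\R$.

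By (b$_{k-1}$), no nonzero solution with $u=0$ has zero output. Hence, the stacked matrices $R_l$ have a maximal minor $\delta\in\mathcal R$ that is not identically zero. The derivative $y^{(l)}$ equals $R_lz$ plus a combination of derivatives of $u$ with coefficients in $\mathcal R$. By Cramer's rule, there is a linear differential operator $Q$ with coefficients in $\mathcal R$ such that
\begin{equation}\label{cramer}
\delta z=Qu\qquad\text{whenever }y\equiv0 .
\end{equation}

\emph{Step 1: each input direction has finitely many silent frequencies.}
For each coset $\sigma$ of $\Gamma_{k-1}$ that meets $\B_k$, choose $\beta_\sigma\in\sigma\cap\B_k$ and put
\[
a_\sigma(\tau)=\sum_{\beta\in\sigma\cap\B_k}a_\beta e^{\ii(\beta-\beta_\sigma)\omega\tau}.
\]
This vector has entries in $\mathcal R$, and it is nonzero by uniqueness of coefficients. Let $l$ be the least index with $R_lBa_\sigma\not\equiv0$, which exists because $\delta\not\equiv0$. For an input $u=a_\sigma\varphi$ with $\varphi$ scalar, we have
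\[
y^{(l+1)}=R_{l+1}z+R_lBa_\sigma\varphi .
\]
Fix an interval on which some entry of $R_lBa_\sigma$ has no zeros. On this interval, $y\equiv0$ expresses $\varphi$ linearly in terms of $z$, and substitution in~\eqref{lower} gives a fixed homogeneous linear equation for $z$. Thus, the analytic $\varphi$ for which $a_\sigma\varphi$ is silent form a finite-dimensional space. Functions $e^{\ii\mu\tau}p(\tau)$ with distinct real $\mu$ and nonzero polynomials $p$ are linearly independent. Consequently, the set $Z_\sigma$ of those $\mu$ for which $a_\sigma e^{\ii\mu\tau}p$ is silent for some polynomial $p\neq0$ is finite. It does not depend on $\omega\in W$.

\emph{Step 2: choice of $\omega$.}
If $\gamma\notin\Lambda_{k-1}$, then $\omega\mapsto\gamma\omega$ is nonconstant on $W$. By (H1), this applies to each $\beta_\sigma$. Avoiding countably many hyperplanes of $W$, choose $\omega$ such that $\beta_\sigma\omega\notin Z_\sigma$ for every $\sigma$, and $\gamma\omega\neq0$ for every $\gamma\in\Gamma_r\setminus\Lambda_{k-1}$. Then (a$_k$) holds.

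\emph{Step 3: separation of the cosets.}
Take a solution as in (b$_k$). The input $u=M_k\xi_k$ has entries in $\mathcal R(\Gamma_k)[\tau]$. By~\eqref{cramer}, so does $X=\delta z$, and
\begin{equation}\label{cleared}
\delta X'-\delta'X=\delta NX+\delta^2Bu,\qquad R_0X=0 .
\end{equation}
For a coset $\sigma\in\Gamma_k/\Gamma_{k-1}$, let $\pi_\sigma$ be the projection of $\mathcal R(\Gamma_k)[\tau]$ that retains the terms with $\gamma\in\sigma$. It is $\mathcal R$-linear and commutes with differentiation. Applying it to~\eqref{cleared}, we see that $\pi_\sigma X/\delta$ solves~\eqref{lower} with input $\pi_\sigma u$ and zero output, on any interval where $\delta$ has no zeros. Hence, each $\pi_\sigma u$ is silent.

For the zero coset, (H1) gives $\pi_0u=A_k\xi_k$, which is a polynomial. The last block of the corresponding solution is therefore a polynomial. By (b$_{k-1}$) this solution vanishes, so $A_k\xi_k=0$. For a coset $\sigma$ that meets $\B_k$, (H2) gives
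\[
\pi_\sigma u=a_\sigma e^{\ii\beta_\sigma\omega\tau}\,b_{\beta_\sigma}\xi_k .
\]
Since $\beta_\sigma\omega\notin Z_\sigma$, the polynomial $b_{\beta_\sigma}\xi_k$ is zero. Now (H2) and (H3) give $\xi_k=0$. Then $u=0$, and $z=0$ by (b$_{k-1}$).
\end{pf}

The next lemma is a form of Lin's theorem with a numerical output matrix. It belongs to the known theory of mixed matrices~\cite{Murota}, and we include a short proof.

\begin{lemma}\label{mixed}
Let $C$ be a fixed matrix and let $A$ have pattern $\bar A$. Suppose that every vertex has a path of $A$-edges to the index of a nonzero column of $C$, and that $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ has generic rank $n$. Then $(A,C)$ is observable for generic $A$.\fin
\end{lemma}

\begin{pf}
The rank hypothesis generically excludes an unobservable eigenvalue at zero. Let $m$ be the number of free entries of $A$, and fix a nonempty set $T$ of vertices. Consider the complex triples $(A,\eta,\lambda)$ with $A\eta=\lambda\eta$, $C\eta=0$ and $\lambda\neq0$, where $\eta$ has support $T$ and is taken up to a scalar.

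The pairs $(\eta,\lambda)$ form a set of dimension at most $|T|$. For a fixed pair, each row of $A$ with index in $T$ is subject to one affine equation with nonzero right-hand side. If $T$ contains the index of a nonzero column of $C$, then $C\eta=0$ lowers the bound on the dimension of the pairs by one. Otherwise, some $A$-edge leaves $T$, and one further row of $A$ is subject to a nontrivial equation. In both cases, the triples form a set of dimension at most $m-1$. Since there are finitely many sets $T$, a generic $A$ occurs in no triple.
\end{pf}

For the input problem, suppose that $A=0$ and that $\B$ is a finite set of integer vectors. We identify $e_j$ with the derivation $\partial_j=x_j\,\partial/\partial x_j$. Let $\K$ be obtained by adjoining the indeterminates $d_1,\dots,d_n$ to a field of characteristic zero that contains the entries of the $v_\beta$, such as $\R(\kappa)$. Define
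\[
\Delta_S=\operatorname{span}_{\K(x)}\{\ad_f^k\partial_s:\ s\in S,\ k\ge0\},\qquad\ad_fg=[f,g].
\]
It suffices to take $k<n$, because the span stops growing as soon as one step adds nothing. The space $\Delta_S$ describes the linearization along unforced trajectories. Linearization along generic \emph{forced} trajectories is known to detect accessibility~\cite{Sontag}. We show that no forcing is needed when the self-rates are generic.

\begin{lemma}\label{invol}
Under these assumptions, $\Delta_S$ is closed under Lie brackets. Consequently, inputs at $S$ ensure structural accessibility if and only if $\dim\Delta_S=n$.\fin
\end{lemma}

\begin{pf}
Put $D=\sum_jd_j\partial_j$ and $f_\varepsilon=D+\varepsilon F$, and work with formal power series in $\varepsilon$ whose coefficients are Laurent polynomial vector fields. We first carry out Poincar\'e's normal form construction~\cite{Arnold}. We have $[D,x^\gamma\partial_j]=(\gamma d)x^\gamma\partial_j$, and $\gamma d\neq0$ for $\gamma\neq0$. Hence, the nonconstant terms of order $\varepsilon^l$ can be written as $\varepsilon^l[D,Y_l]$, and are removed by the Lie algebra automorphism $\exp(\varepsilon^l\ad_{Y_l})$. Doing this for $l=1,2,\dots$ gives a $\K[[\varepsilon]]$-linear automorphism $\Phi$, equal to the identity modulo $\varepsilon$, such that $\Phi f_\varepsilon=\sum_j\omega_j\partial_j$ with $\omega_j\in\K[[\varepsilon]]$. The fields $X_j=\Phi^{-1}\partial_j$ commute with each other and with $f_\varepsilon$. They form a basis over $\mathbb L=\K(x)((\varepsilon))$.

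Next, we claim that $f_\varepsilon\varphi=0$ with $\varphi\in\mathbb L$ implies $\varphi\in\K((\varepsilon))$. Otherwise, the first nonconstant coefficient $P/Q$ of $\varphi$ satisfies $D(P/Q)=0$. Comparing lexicographically leading terms in $Q\,DP=P\,DQ$ shows that $P$ and $Q$ have the same leading monomial. Choose $a\in\K$ so that this monomial cancels in $P-aQ$. The same comparison, applied to $(P-aQ)/Q$, forces $P=aQ$, a contradiction.

The $\mathbb L$-span of the fields $\ad_{f_\varepsilon}^k\partial_s$, $s\in S$, is invariant under $\ad_{f_\varepsilon}$. Take its reduced echelon basis with respect to the $X_j$,
\[
Z_a=X_a+\sum_{b\notin\Pi}\varphi_{ab}X_b,\qquad a\in\Pi .
\]
The field $[f_\varepsilon,Z_a]=\sum_{b\notin\Pi}(f_\varepsilon\varphi_{ab})X_b$ belongs to the span and has zero coordinates in $\Pi$, so it vanishes. Thus, the $\varphi_{ab}$ are constants, the $Z_a$ commute, and the span is closed under brackets.

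The substitution $d\mapsto d/\varepsilon$ embeds $\K(x)$ in $\mathbb L$, commutes with the $\partial_j$, and sends $f$ to $f_\varepsilon/\varepsilon$. Field embeddings preserve ranks, so $\Delta_S$ is also closed under brackets. Being invariant under $\ad_f$, it contains the whole ideal generated by the $\partial_s$, and it is spanned by elements of that ideal.
\end{pf}

\subsection{Characterization of Observability}

Call a subspace $V$ of complex row vectors \emph{closed} if $VA\subset V$, and $\beta\in V$ whenever $Vv_\beta\neq\{0\}$. Equivalently, $V$ is invariant under right multiplication by $A$ and by each matrix $v_\beta\beta$. Let $U$ be the smallest closed subspace that contains the rows of $C$. It depends on neither $d$ nor $q$. For $F=0$, it is the row space of Kalman's observability matrix.

\begin{theorem}\label{kalman}
Let $A$ and $C$ be arbitrary complex matrices, and let $F$ be admissible. Then $\mathcal N(d,q)\subset U$ for all $d$ and all $q\in\Omega$. For each $q_0$ in the tube, $\mathcal N(d,q_0)=U$ for all $d$ outside a proper algebraic subset of $\C^n$. In particular, \eqref{sys} with output $Cq$ is observable for generic $d$ if and only if $\dim U=n$.\fin
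\end{theorem}

\begin{pf}
We may assume $C\neq0$. Let $U_0$ be the row space of $C$, and define
\[
U_k=U_{k-1}+U_{k-1}A+\operatorname{span}\{\beta\in\B:\ U_{k-1}v_\beta\neq\{0\}\}.
\]
This sequence increases strictly until it reaches $U_r=U$. On the tube, $J=A+\sum_\beta v_\beta\beta e^{\beta q}$. Hence, $U_{k-1}J(q)\subset U_k$ there, and on all of $\Omega$ by analytic continuation. The inclusion $\mathcal N\subset U$ now follows from~\eqref{rec}.

Choose matrices $T_0,\dots,T_r$ such that, for each $k$, the rows of $T_0,\dots,T_k$ form a basis of $U_k$. We may replace $C$ by $T_0$. Stack the $T_k$ into a matrix $T$, and let $P=[P_0\ \cdots\ P_r]$ be a right inverse of $T$, partitioned accordingly. Then $TJ=\tilde JT$, where $\tilde J=TJP$. The blocks $\tilde J_{jk}=T_jJP_k$ vanish for $k>j+1$. Moreover, $O_l=\tilde O_lT$, where
\[
\tilde O_0=[I\ 0\ \cdots\ 0],\qquad\tilde O_{l+1}=L_f\tilde O_l+\tilde O_l\tilde J .
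\]
The entries of $\tilde O_l$ at $q_0$ are polynomials in $d$. It therefore suffices to find one $d\in\C^n$ for which the stacked $\tilde O_l$ have full column rank at $q_0$.

Take $d=\ii\omega/\varepsilon$ with $\omega\in\R^n$. We use the block scaling familiar from high-gain observers, $\Sigma=\operatorname{diag}(I,\varepsilon I,\dots,\varepsilon^rI)$. The matrices $R_l^\varepsilon=\varepsilon^l\tilde O_l\Sigma^{-1}$ satisfy $R_0^\varepsilon=\tilde O_0$ and
\[
R_{l+1}^\varepsilon=L_{\ii\omega+\varepsilon(Aq+F)}R_l^\varepsilon+R_l^\varepsilon\,(\varepsilon\Sigma\tilde J\Sigma^{-1}).
\]
Block $(j,k)$ of the last factor is $\varepsilon^{1+j-k}\tilde J_{jk}$. Thus, each $R_l^\varepsilon$ is a polynomial in $\varepsilon$, and only the blocks $\tilde J_{k-1,k}$ remain at $\varepsilon=0$. The line $q_0+\ii\omega\tau$, $\tau\in\R$, lies in the tube. Along it, the $R_l^0$ are exactly the observability matrices of~\eqref{chaineq}, with output $\xi_0$ and $M_k(\tau)=\tilde J_{k-1,k}(q_0+\ii\omega\tau)$. These $M_k$ have the form required by Lemma~\ref{chain}, with
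\[
A_k=T_{k-1}AP_k,\qquad a_\beta=T_{k-1}v_\beta e^{\beta q_0},\qquad b_\beta=\beta P_k,
\]
and $\B_k=\{\beta\in\B:\ T_{k-1}v_\beta\neq0,\ \beta P_k\neq0\}$.

We check the hypotheses of the lemma. Summability follows from~\eqref{conv}. Since $U_{k-1}P_k=\{0\}$, we have $\B_k\subset U_k\setminus U_{k-1}$. Hence $\Lambda_{k-1}\subset U_{k-1}$, which gives (H1) and (H2). For (H3), let $A_k\eta=0$ and $b_\beta\eta=0$ for all $\beta\in\B_k$. The space $U_k$ is spanned by $U_{k-1}$, the rows of $T_{k-1}A$, and the $\beta$ with $T_{k-1}v_\beta\neq0$. All of these annihilate $P_k\eta$, so $\eta=T_kP_k\eta=0$.

By Lemma~\ref{chain}, there is $\omega$ for which the stacked $R_l^0(q_0)$ have full column rank. A nonzero minor remains nonzero for small $\varepsilon\neq0$, and this gives the required $d$.
\end{pf}

\begin{remark}
Theorem~\ref{kalman} places no condition on the coupling coefficients, which may be equal or symmetric. Since complex data are allowed, the substitution $q=\ii\theta$ extends it to trigonometric polynomial couplings. Some restriction on the form of $F$ is nevertheless necessary. For $\dot q_1=d_1+q_2^2+q_3^2+q_4^2$ and $\dot q_j=d_j$, $j=2,3,4$, no proper constant subspace contains $e_1^T$ and is invariant under all Jacobians. Yet the third derivative of $y=q_1$ does not depend on the state, so $\dim\mathcal N\le3$ for every $d$.\fin
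\end{remark}

\begin{theorem}\label{lin}
A structural system is structurally observable from $S$ if and only if
\begin{itemize}
\item[(i)] $S$ meets every sink SCC of $\mathcal D$, i.e., every vertex has a path to $S$; and
\item[(ii)] the columns of $\left[\begin{smallmatrix}A\\E\end{smallmatrix}\right]$ with indices outside $S$ are linearly independent for generic $A$ with pattern $\bar A$.
\end{itemize}
If either condition fails, the system is unobservable for all parameter values.\fin
\end{theorem}

\begin{pf}
The row vectors supported on the vertices that have a path to $S$ form a closed subspace. So does the span of the rows of $A$, $E$ and $C_S$. Both subspaces contain the rows of $C_S$. The first is proper if (i) fails, and the second is proper if (ii) fails. Necessity and the last assertion follow from Theorem~\ref{kalman}.

Conversely, assume (i) and (ii). Choose a finite set $\B^*\subset\B$ that has the same span as $\B$ and produces the same digraph. For $K\subset\B^*$, let $C^K$ consist of the rows of $C_S$ and the vectors in $K$. Let $Z^K$ be the set of vertices with a path of $A$-edges to the index of a nonzero column of $C^K$.

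Suppose that $\beta\in\B^*$ and that $(v_\beta)_j\not\equiv0$ for some $j\in Z^K$. There are a row $g$ of $C^K$ and an $l\ge0$ such that $(gA^l)_j$ is a nonzero polynomial in $A$, because walks from $j$ with different endpoints contribute different monomials. By (I), $gA^lv_\beta$ is then a nonzero polynomial in $(A,\kappa)$. Choose one such polynomial for each such pair $(K,\beta)$, and fix $(A,\kappa)$ at which none of them vanishes. If $Z^{\B^*}$ contains all vertices, we also require $(A,C^{\B^*})$ to be observable, as we may by (ii) and Lemma~\ref{mixed}.

Let $U$ correspond to these parameters and to $C_S$, and put $K=\B^*\cap U$. All rows $gA^l$, with $g$ a row of $C^K$, lie in $U$. Since $U$ is closed, the choice of parameters gives
\begin{equation}\label{step}
\beta\in\B^*\text{ and }(v_\beta)_i\not\equiv0\text{ for some }i\in Z^K\quad\Longrightarrow\quad\beta\in K .
\end{equation}
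Let $j\to i$ be an edge with $i\in Z^K$. If it is an $A$-edge, then $j\in Z^K$ by definition. Otherwise, \eqref{step} gives $\beta\in K$ with $\beta_j\neq0$, and again $j\in Z^K$. Since $S\subset Z^K$, condition (i) shows that $Z^K$ contains all vertices. By~\eqref{step}, $K=\B^*$. Hence $(A,C^K)$ is observable and $\dim U=n$. Theorem~\ref{kalman} now supplies a value of $d$ for which the system is observable.
\end{pf}

For $F=0$, condition (ii) is Lin's matching condition. For $A=0$, it says that no nonzero $w\in\ker E$ vanishes on $S$, i.e., that no continuous scaling symmetry fixes the measured variables. For reaction networks, this reads as follows.

\begin{corollary}\label{mass}
Consider a mass-action network~\eqref{crn} in which every species has an outflow and all rate constants are independent. Let every species have a path to the measured set $S$. Then the network is observable for almost all positive rate constants, unless there is $w\neq0$ that vanishes on $S$ and satisfies
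\[
w_i=\alpha_rw\qquad\text{whenever }\nu_{ri}\neq0 .
\]
If such a $w$ exists, the network is unobservable for all rate constants.\fin
\end{corollary}

\subsection{Solution to $\mathcal P_1$ and $\mathcal P_2$}

Each condition in Theorem~\ref{lin} says that the \emph{unmeasured} variables form an independent set of a matroid. Algorithm~\ref{algout} maximizes the cost saved by leaving variables unmeasured. It uses two copies of each variable, one for the linear part of the dynamics and one for the nonlinear part.

\begin{algorithm}[h]
\caption{Solution to $\mathcal P_1$ and $\mathcal P_2$}\label{algout}
\textbf{Input:} The pattern $\bar A$, the digraph $\mathcal D$, a rational exponent matrix $E$, and the costs $c$.

\textbf{Output:} Solutions to $\mathcal P_1$ and $\mathcal P_2$.

\textbf{1.} Replace each infinite cost by a number larger than the sum of the finite costs. Give the element $(i,a)$ of $\{1,\dots,n\}\times\{1,2\}$ the weight $c_i$.

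\textbf{2.} Declare a set $I$ independent in $\mathcal M_1$ if the columns $\{i:(i,1)\in I\}$ of $\bar A$ can be matched to distinct rows through nonzero entries, and the columns $\{i:(i,2)\in I\}$ of $E$ are linearly independent.

\textbf{3.} Declare $I$ independent in $\mathcal M_2$ if it contains at most one copy of each vertex, and at most $|V|-1$ elements of $V\times\{1,2\}$ for each sink SCC $V$.

\textbf{4.} For each attainable $k$, find a common independent set $I_k$ of size $k$ and maximum weight. Let $S_k$ be the set of vertices with no copy in $I_k$.

\textbf{5.} For $\mathcal P_1$, return $S_k$ with the largest $k$. For $\mathcal P_2$, return the cheapest $S_k$.
\end{algorithm}

\begin{theorem}\label{alg}
For every structural system with a rational exponent matrix, Algorithm~\ref{algout} solves $\mathcal P_1$ and $\mathcal P_2$ in $\mathcal O(n^4)$ arithmetic operations. Moreover, each $S_k$ is a cheapest feasible placement with exactly $n-k$ sensors.\fin
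\end{theorem}

\begin{pf}
The family $\mathcal M_1$ is the direct sum of a transversal and a linear matroid, and $\mathcal M_2$ is a laminar matroid.

Let $Y$ be a set of columns of $\left[\begin{smallmatrix}A\\E\end{smallmatrix}\right]$. By Laplace expansion, a minor with column set $Y$ is a signed sum of products of a minor of $A$ on $Y_1\subset Y$ and a minor of $E$ on $Y\setminus Y_1$. Different sets $Y_1$ contribute different monomials. Hence, as in~\cite{Murota}, $Y$ is generically independent if and only if it splits into a set that can be matched in $\bar A$ and a set that is independent in $E$. Furthermore, the complement of $Y$ meets a sink SCC $V$ if and only if $|Y\cap V|\le|V|-1$.

By Theorem~\ref{lin}, the common independent sets thus project onto exactly the complements of the feasible sets. The projection preserves size and weight. The replacement in Step~1 ranks every placement of finite cost ahead of every placement of infinite cost. This proves correctness.

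There are at most $n$ augmentations in Fact~\ref{fmatroid}, and each exchange graph has $2n$ vertices. Its edges are found in $\mathcal O(n^3)$ operations, by one Gaussian elimination, one matching computation, an alternating path search from each column, and counting for $\mathcal M_2$. The Bellman--Ford algorithm finds the shortest path within the same bound.
\end{pf}

\begin{remark}
The linear matroid that supplements the matchings of~\cite{PKA} is quite general. Let $g_1,\dots,g_m$ be the rows of any nonnegative integer matrix $G$, and consider $\dot x_0=x_0(d_0+\sum_l\kappa_lx^{g_l})$ and $\dot x_j=d_jx_j$ for $j\ge1$. By Theorem~\ref{lin}, $x_0$ must be measured, and the sets that may be left unmeasured are exactly the independent sets of columns of $G$.\fin
\end{remark}

The independence of the self-rates cannot be dropped. Equal self-rates arise, for instance, when a common dilution rate is the only source of decay.

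\begin{theorem}\label{equal}
Consider networks~\eqref{poly} with generic coefficients and one common self-rate $d_1=\dots=d_n=\lambda\neq0$. For some constant $c_0>0$, it is NP-hard to approximate within $c_0\ln n$ the minimum number of sensors that ensures observability.\fin
\end{theorem}

\begin{pf}
Given sets $T_1,\dots,T_M$ as in Fact~\ref{fhit}, introduce the state variables $g$, $w$, $p_k$, $z_i$, and $r_{ki}$ for $i\in T_k$. Let $\dot g=\lambda g$, $\dot p_k=\lambda p_k$, $\dot r_{ki}=\lambda r_{ki}$, and
\begin{align*}
\dot z_i&=\lambda z_i+\sum_{k:\,i\in T_k}a_{ki}p_kg^k,\\
\dot w&=\lambda w+\sum_{i=1}^Ng^{i(M+1)}\Big(b_iz_i+\sum_{k:\,i\in T_k}b_{ki}r_{ki}g^k\Big),
\end{align*}
with all coefficients nonzero. Replace the coordinates $z_i$ and $r_{ki}$ by
\[
\zeta_i=z_i-\sum_{k:\,i\in T_k}\frac{a_{ki}}{k\lambda}p_kg^k,\qquad\eta_{ki}=b_{ki}r_{ki}+\frac{b_ia_{ki}}{k\lambda}p_k .
\]
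Then $\dot\zeta_i=\lambda\zeta_i$, $\dot\eta_{ki}=\lambda\eta_{ki}$, and
\begin{equation}\label{weq}
\dot w-\lambda w=\sum_{i=1}^Ng^{i(M+1)}\Big(b_i\zeta_i+\sum_{k:\,i\in T_k}\eta_{ki}g^k\Big).
\end{equation}

Suppose that, for some $k$, none of $p_k$, $r_{ki}$ and $z_i$, with $i\in T_k$, is measured. In the new coordinates, $p_k$ then occurs in no output and in no equation other than its own, so the system is unobservable. Hence, any feasible set gives a hitting set of no larger size: replace $z_i$ by $i$, and replace $p_k$ or $r_{ki}$ by an element of $T_k$.

Conversely, measure $g$, $w$, and the $z_i$ with $i$ in a hitting set. The monomials in~\eqref{weq} are eigenfunctions of the Lie derivative with distinct eigenvalues. By a Vandermonde argument, each of them is a constant linear combination of derivatives of $w$. Since $g$ is measured, the codistribution contains the differentials of all $\zeta_i$ and $\eta_{ki}$ wherever $g\neq0$. The same argument, applied to $\dot z_i-\lambda z_i$, gives the differentials of all $p_k$. The system is therefore observable.

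The minimum number of sensors thus lies between $h^*$ and $h^*+2\le3h^*$. Since $n\le(N+M)^3$, the result follows from Fact~\ref{fhit}.
\end{pf}

\subsection{Approximate Solution to $\mathcal P_3$}

We return to independent self-rates, and consider the networks~\eqref{poly} and~\eqref{crn}, with exponents written in unary. Let $b\ge1$ be an integer upper bound on $|\beta|$ for $\beta\in\B$.

\begin{algorithm}[h]
\caption{Approximate solution to $\mathcal P_3$}\label{algin}
\textbf{Input:} The structure of a network~\eqref{poly} or~\eqref{crn}, and the costs $c$.

\textbf{Output:} A set $S$ of actuated variables.

\textbf{1.} Draw the entries of $x$, $d$ and $\kappa$ independently and uniformly from $\{1,\dots,3n^3b\,4^n\}$.

\textbf{2.} Evaluate $\ad_f^ke_s$ at this point, for $1\le s\le n$ and $0\le k<n$. Let $\varrho(S)$ be the rank of the vectors with $s\in S$.

\textbf{3.} Starting from $S=\emptyset$, repeatedly add a vertex of finite cost that has the least cost per unit increase of $\varrho$. Stop when $\varrho(S)=n$. If no such vertex increases $\varrho$ before then, report that no placement of finite cost exists.
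\end{algorithm}

\begin{theorem}\label{greedy}
Algorithm~\ref{algin} runs in polynomial time. If $\mathcal P_3$ has a solution of finite cost, then with probability at least $1-2^{-n}$ the algorithm returns a feasible placement whose cost is at most $1+\ln n$ times the minimum.\fin
\end{theorem}

\begin{pf}
For $k<n$, each term in an entry of $\ad_f^ke_s$ has degree at most $n$ in the parameters, and an exponent in $x$ of norm at most $nb$. After the entries are multiplied by $(x_1\cdots x_n)^{nb}$, every minor is a polynomial of degree at most $3n^3b$. For each of the $2^n$ sets $S$, choose a nonzero minor of order $\dim\Delta_S$. By the Schwartz--Zippel lemma~\cite{Schwartz}, none of these minors vanishes with probability at least $1-2^{-n}$. In that event, $\varrho(S)=\dim\Delta_S$ for every $S$. The dimension of a sum of subspaces is nondecreasing and submodular, so Lemma~\ref{invol} and Fact~\ref{fgreedy} give the guarantee.

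Step~2 requires no symbolic expansion. Let $q(t)$ be the unforced trajectory through the chosen point, and let $\dot\Psi=-\Psi J(q(t))$ with $\Psi(0)=I$. For any vector field $g$, the derivative of $\Psi(t)g(q(t))$ is $\Psi(t)[f,g](q(t))$. The required vectors are therefore $\Psi^{(k)}(0)e_s$. They are obtained by computing the first $n$ Taylor coefficients of $x(t)$ and $\Psi(t)$ recursively. These coefficients are values of Laurent polynomials whose degrees and coefficient lengths are polynomially bounded, so they have polynomial bit length.
\end{pf}

The logarithmic factor cannot be avoided, although sensor placement in the same class of networks is solved exactly by Algorithm~\ref{algout}.

\begin{theorem}\label{hard}
For networks~\eqref{poly} with unit costs, it is NP-hard to approximate $\mathcal P_3$ within $c_0\ln n$, for some constant $c_0>0$. Solving $\mathcal P_3$ exactly is NP-hard even with unit costs and degree at most four.\fin
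\end{theorem}

\begin{pf}
Given sets $T_1,\dots,T_M$ as in Fact~\ref{fhit}, put $m_k=\prod_{i\in T_k}x_i$ and consider
\begin{equation}\label{gadget}
\begin{aligned}
\dot w&=d_ww,&\dot x_i&=x_i(d_i+a_iw^i),\\
\dot y_k&=y_k(d_k^y+b_km_k),\qquad&\dot z_{ki}&=z_{ki}(d_{ki}^z+b_{ki}m_kw^i)\quad(i\in T_k),
\end{aligned}
\end{equation}
with nonzero $a_i$, $b_k$ and $b_{ki}$. We claim that the minimum number of inputs is $h^*+1$.

Suppose that a nonconstant function $\varphi$ does not depend on the actuated variables, and that $L_f\varphi$ is constant. Then every field in the accessibility ideal annihilates $\varphi$, and the system is not accessible. Taking $\varphi=\log w$ shows that $w$ must be actuated. Next, put $D_k=\sum_{i\in T_k}d_i$. Since $\dot m_k=m_k(D_k+\sum_{i\in T_k}a_iw^i)$, the function
\begin{equation}\label{phi}
\varphi_k=m_k-\frac{D_k}{b_k}\log y_k-\sum_{i\in T_k}\frac{a_i}{b_{ki}}\log z_{ki}
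\end{equation}
has a constant Lie derivative. Hence, a feasible set $S$ contains one of $y_k$, $z_{ki}$ and $x_i$, with $i\in T_k$, for every $k$. As in the proof of Theorem~\ref{equal}, it gives a hitting set of size at most $|S|-1$.

Conversely, actuate $w$ and the $x_i$ with $i$ in a hitting set $H$. Let $\Delta$ be the span of the accessibility ideal over the rational functions. It is closed under brackets and under $\ad_f$. Write $\partial_w$, $\partial_i$, $\partial_k^y$ and $\partial_{ki}^z$ for the logarithmic coordinate fields. Up to a constant field,
\[
f=\sum_iw^iX_i+\sum_kb_km_k\partial_k^y,\qquad X_i=a_i\partial_i+\sum_{k:\,i\in T_k}b_{ki}m_k\partial_{ki}^z .
\]
For $l\ge1$, the field $\ad_{\partial_w}^lf=\sum_ii^lw^iX_i$ belongs to $\Delta$. By a Vandermonde argument, so does each $X_i$.

For each $k$, let $\partial_k^*$ be a constant combination of the fields $\partial^y$ and $\partial^z$. The operator $a_j^{-1}\ad_{X_j}$ multiplies $m_k\partial_k^*$ by $1$ if $j\in T_k$, and by $0$ otherwise. The sets $T_k$ are distinct, so a product of these operators and their complements isolates any chosen $k$. Consequently, if $\sum_km_k\partial_k^*\in\Delta$, then each summand belongs to $\Delta$.

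Given $k$ and $i\in T_k$, take $j\in H\cap T_k$. The field
\[
[\partial_j,X_i]=\sum_{l:\,i,j\in T_l}b_{li}m_l\partial_{li}^z
\]
belongs to $\Delta$, and isolating $l=k$ gives $\partial_{ki}^z\in\Delta$. The formula for $X_i$ then gives $\partial_i\in\Delta$ for all $i$. Finally, modulo the fields $\partial^z$, we have $[\partial_i,f]=\sum_{k:\,i\in T_k}b_km_k\partial_k^y$. Isolating its terms gives $\partial_k^y\in\Delta$ for all $k$. Thus, $\Delta$ has full dimension, and the claim is proved.

Since $n\le(N+M)^2$, the first assertion follows from Fact~\ref{fhit}. For the second, replace each power $w^i$ by a separate variable $w_i$ with $\dot w_i=d_i^ww_i$. Each $w_i$ must be actuated, and $[\partial_{w_i},f]=w_iX_i$. The rest of the argument is unchanged, and the minimum becomes $h^*+N$. When all $|T_k|=2$, the system has degree four, and computing $h^*$ is the NP-hard vertex cover problem.
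\end{pf}

\section{Illustrative Examples}\label{sec:example}

Consider the reactions $X_2+X_3\to X_1+X_2+X_3$ and $X_1+X_2\to X_1$, with an outflow for each species:
\[
\dot x_1=d_1x_1+\kappa_1x_2x_3,\qquad\dot x_2=d_2x_2-\kappa_2x_1x_2,\qquad\dot x_3=d_3x_3 .
\]
Let the sensor costs be $c=[\,1\ \ 5\ \ 1\,]$. The only sink SCC is $\{1,2\}$, and the Jacobian pattern has a full diagonal. The linear theory applied to this pattern, like the rule of~\cite{LSB}, accepts the single sensor $x_1$, at cost $1$. However,
\[
E=\begin{bmatrix}-1&1&1\\1&0&0\end{bmatrix},\qquad\ker E=\operatorname{span}\{(0,1,-1)^T\}.
\]
The states $(x_1,\lambda x_2,x_3/\lambda)$, $\lambda>0$, all produce the same output $x_1$, whatever the parameters.

By Theorem~\ref{lin}, a set is feasible exactly when it meets both $\{1,2\}$ and $\{2,3\}$. The solution to $\mathcal P_1$ is to measure $x_2$, at cost $5$. In the terminology of~\cite{PKA}, this variable plays a double role, since it lies in the sink SCC and also breaks the symmetry. The solution to $\mathcal P_2$ divides these roles between $x_1$ and $x_3$, at cost $2$.

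To see how duality fails, take~\eqref{gadget} with $N=M=1$ and actuate $w$:
\[
\dot w=d_1w+u,\quad\dot x=x(d_2+aw),\quad\dot y=y(d_3+bx),\quad\dot z=z(d_4+b'xw).
\]
Every variable is reached from $w$. Moreover, the smallest subspace of columns that contains $e_1$ and is invariant under the matrices $v_\beta\beta$ is the whole space. Thus, the transpose of the test in Theorem~\ref{kalman} is satisfied. Nevertheless,
\[
\frac{\mathrm d}{\mathrm dt}\Big(x-\frac{d_2}{b}\log y-\frac{a}{b'}\log z\Big)=-\frac{d_2d_3}{b}-\frac{ad_4}{b'}
\]
for every input, so a second actuator is required.

\section{Conclusions and Further Research}\label{sec:concl}

For nonlinear structural systems with independent self-rates, local observability is decided by the state digraph, the pattern of the linear part, and the span of the exponents. Minimum cost output design therefore remains solvable in polynomial time, with matroid intersection in place of weighted matching. Input design behaves differently. The obstructions~\eqref{phi} can involve arbitrarily overlapping sets of variables, and for polynomial networks the upper and lower bounds on the approximation ratio are both logarithmic.

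Our results are local and generic. They do not count the states that produce the same output, nor do they bound the conditioning of the reconstruction. The positive results also leave out closed reaction networks, and Theorem~\ref{equal} shows that tying the self-rates together can destroy tractability. It remains to determine which ties preserve it, and for which classes of polynomial networks $\mathcal P_3$ can be solved exactly in polynomial time. Networks of degree two are a natural first case.

\end{document}
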